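\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{A Sharp Uncertainty Principle\\ for Nonlinear Recurrent Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear recurrence with $S$ states recovers at most a fraction $S/(K+1)$ of the variance of a white noise input seen $K$ steps earlier. We determine what remains of this uncertainty principle when the update and the readout are arbitrary locally Lipschitz maps. The loss can then be made arbitrarily small, but the mean squared gradient of the output with respect to the inputs must reach $(K+1)/S$. We construct smooth networks that attain this bound up to an absolute constant whenever $4\le S\le K$, and up to a factor $1+O(\sqrt{\log S/S})$ that does not depend on $K$. For white noise, this gives the whole trade-off between loss, state size and gradient, with its sharp constant. Higher moments meet a topological obstruction. For $S\le K$, the $p$-th moment of the gradient can stay bounded as the loss vanishes if $p<\lceil S/2\rceil$, and it must diverge if $p>\lceil S/2\rceil$.
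\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) summarizes its past in a state of fixed dimension. This makes inference cheap, and it is the reason for the renewed interest in recurrent layers \citep{gu2022,orvieto2023,gu2024}. It also makes recall difficult \citep{jelassi2024}.

\citet{francois2025} quantified the difficulty on the \emph{shift-$K$ task}, in which the output $y_n$ should reproduce the input $u_{n-K}$. For a linear time-invariant recurrence with $S$ states and white noise of unit variance, they proved that the mean squared error is at least $1-S/(K+1)$. They also built a filter that explains a fraction of order $S/K$ of the variance. They read these results as an uncertainty principle: a filter aimed at lag $K$ spreads over about $K/S$ lags.

Their proof uses Cauchy matrices and rational functions, so it is tied to linear time-invariant models. Recurrent models in use have gates, input-dependent transitions and nonlinear layers, which gives them the general form
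\begin{equation}\label{eq:rnn}
x_n=f_n(x_{n-1},u_n)\in\R^S,\qquad y_n=g_n(x_n)\in\R .
\end{equation}
In this class the bound on the error is false. One real number can hold $K+1$ rounded inputs in its digits, and the rounding can be made smooth. A common response is to limit the number of bits in the state, but that changes the question from one about dimension to one about precision.

We keep the state real and unconstrained, and look at the gradient of $y_n$ with respect to the input sequence. For a linear network this gradient is the filter. For a nonlinear one it is the filter through which small input perturbations pass. It does not depend on the coordinates chosen for the state. Since digit packing uses exponentially small scales, one might expect accurate recall to require a gradient exponentially large in $K/S$. In root mean square, the correct order is $\sqrt{K/S}$.

\paragraph{Contributions.}
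\begin{enumerate}
\item We prove that every network of the form \eqref{eq:rnn}, with loss $\cL$ and mean squared gradient $\cG_2$ on Gaussian white noise, satisfies
\begin{equation}\label{eq:principle}
\sqrt{\cL}+\sqrt{\frac{S\,\cG_2}{K+1}}\ \ge\ 1 .
\end{equation}
The linear bound $1-S/(K+1)$ is a consequence.
\item We construct smooth time-invariant networks showing that \eqref{eq:principle} is asymptotically an equality, at every loss level, as $S\to\infty$ and uniformly in $K\ge S$. The gradient needed for vanishing loss is asymptotically the same for autocorrelated inputs as for white noise.
\item We show that accurate recall with $S\le K$ forces heavy-tailed gradients, and that the critical moment is exactly $\lceil S/2\rceil$. In particular, four states allow vanishing loss with $\cG_2=O(K)$, whereas with two states $\cG_2$ must diverge.
\end{enumerate}

The principle therefore takes the following form.
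\begin{center}
\textit{In any recurrent network, lag $K$ carries on average at most a fraction $S/(K+1)$ of the\\ squared gradient. Nonlinearity can remove the error, but not this spreading.}
\end{center}

\section{Notation and Main Results}\label{sec:main}

\paragraph{Networks.} A \emph{network with $S$ states} is a recurrence \eqref{eq:rnn} for $n\ge1$, with a fixed initial state $x_0$ and locally Lipschitz maps $f_n,g_n$. No bound is placed on their Lipschitz constants. The network is \emph{time-invariant} if the maps do not depend on $n$. A stack of recurrent layers is covered by taking $S$ to be its total state dimension, plus one if the readout also uses $x_{n-1}$ or $u_n$.

\paragraph{Loss and gradient.} The input is a centered stationary Gaussian sequence with $\E[u_ju_k]=\rho^{|j-k|}$ and $\rho\in[0,1)$. White noise is the case $\rho=0$. We write $\partial_j=\partial/\partial u_j$ and $\nabla y_n=(\partial_jy_n)_{j\ge 1}$, which exists almost everywhere, and $|\cdot|$ for the Euclidean norm. For $p>0$, set
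\[
\cL=\limsup_{N\to\infty}\frac1N\sum_{j=1}^N\E\,(y_{j+K}-u_j)^2,
\qquad
\cG_p=\limsup_{N\to\infty}\frac1N\sum_{j=1}^N\E\,|\nabla y_{j+K}|^p .
\]
A stable linear filter $c$ has $\cG_2=\|c\|_2^2$. Taking infima over networks with $S$ states, define the best loss under a gradient budget $G$, and the cost of vanishing loss:
\[
\cL^*(G)=\inf\{\cL:\cG_2\le G\},\qquad
\cG_p^*=\lim_{\eta\downarrow0}\ \inf\{\cG_p:\cL\le\eta\}.
\]
If $S\ge K+1$, a shift register has $\cL=0$ and $\cG_p=1$. The case of interest is thus $S\le K$.

\begin{theorem}[Sharp uncertainty principle]\label{thm:sharp}
There is an absolute constant $C$ such that the following holds for $4\le S\le K$, with $\kappa_S=1+C\sqrt{\log S/S}$. For every $\rho\in[0,1)$,
\[
\frac{K+1}{S}\ \le\ \cG_2^*\ \le\ \kappa_S\,\frac{K+1}{S}.
\]
For $\rho=0$ and every $G\ge0$,
\[
\bigg(1-\sqrt{\frac{SG}{K+1}}\bigg)_+^2\ \le\ \cL^*(G)\ \le\ \bigg(1-\sqrt{\frac{SG}{\kappa_S(K+1)}}\bigg)_+^2 .
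\]
\end{theorem}

\begin{theorem}[Critical moment]\label{thm:critical}
Let $1\le S\le K$ and $\rho\in[0,1)$. If $p>\lceil S/2\rceil$, then $\cG_p^*=\infty$. If $0<p<\lceil S/2\rceil$, or if $S\ge4$ is even and $p=S/2$, then $\cG_p^*\le C_{S,p}(K+1)^{p-1}$.
\end{theorem}

All upper bounds are achieved by time-invariant networks with $C^\infty$ maps and bounded states.

\paragraph{Overview.} Section~\ref{sec:lower} gives two lower bounds. One counts dimensions in the Jacobian of the state. The other uses a polyhedron of dimension $\lceil S/2\rceil$ that does not embed in $\R^S$. Section~\ref{sec:upper} gives a single construction that matches both. Every proof that is sketched in the text is given in full in the appendices.

\section{Related Works}

\textbf{Linear recurrences and memory.} The closest work is \citet{francois2025}, from which we take the task and the input correlations. \citet{baratchart2026} prove lower bounds for $H^2$ rational approximation of delays and of more general Blaschke products. Both papers concern linear time-invariant filters. For independent inputs and a linear readout, \citet{jaeger2002} bounded the memory summed over all lags by the state dimension; see also \citet{dambre2012}. Our Lemma~\ref{lem:width} applies that trace argument to the Jacobian, where no linearity is needed. \citet{dobson2026} record that the Jacobian of the state has rank at most $S$ and study its stable rank. The copying lower bound of \citet{jelassi2024} allows general updates but counts bits of memory.

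\medskip\noindent
\textbf{Gradients of recurrent networks.} Exploding gradients are usually traced to products of Jacobians \citep{bengio1994}. \citet{zucchet2024} show that long memory also increases sensitivity to parameters, and \citet{qian2026} study a trade-off between activity and sensitivity to internal noise. Our bounds concern sensitivity to the inputs. They follow from the task and the state dimension, whatever the parameterization.

\medskip\noindent
\textbf{Topology of bottlenecks.} The Borsuk--Ulam theorem limits the uniform accuracy of continuous encoders \citep{devore1989}. \citet{kvalheim2024} show that the topological errors of an autoencoder can be confined to a set of small measure, and remark that a Lipschitz bound limits how small that set can be. Theorem~\ref{thm:critical} identifies, for delayed recall, which moments of the gradient detect such errors.

\medskip\noindent
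\textbf{Borrowed tools.} Restricting a Sobolev map to a generic skeleton is a standard device \citep{white1988,hang2003}. The radial projection onto a skeleton is due to \citet{federer1960}. In logarithmic coordinates, our streaming version of it is the decrement rule of \citet{misra1982}. That a generic linear map of small rank is injective on almost all sparse vectors underlies analog compression \citep{wu2010}. Here these tools have to be combined in a continuous recurrence whose gradient is controlled uniformly in time.

\section{Lower Bound}\label{sec:lower}

\subsection{Mean Squared Gradient}

We begin with a statement that involves no input distribution.

\begin{lemma}[Spreading of the gradient]\label{lem:width}
For every network with $S$ states, every $N\ge1$ and almost every $u\in\R^{N+K}$, with the convention $0/0=0$,
\[
\sum_{j=1}^N\frac{(\partial_jy_{j+K})^2}{|\nabla y_{j+K}|^2}\ \le\ \frac{S(N+K)}{K+1}.
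\]
\end{lemma}

\begin{proof}
By Rademacher's theorem, all $x_n$ and $y_n$ with $n\le N+K$ are differentiable at almost every $u$. Fix such a point. Let $V_n\subset\operatorname{span}(e_1,\dots,e_n)$ be the row space of the Jacobian $Dx_n$, and let $P_n$ be the orthogonal projection onto $V_n$. Then $\operatorname{tr}P_n\le S$.

If $Dx_{n-1}h=0$ and $h_n=0$, then $x_n(u+th)-x_n(u)=o(t)$, because $f_n$ is locally Lipschitz. Hence $V_n\subset V_{n-1}\oplus\R e_n$. This sum is orthogonal, so $|P_ne_j|\le|P_{n-1}e_j|$ for $j<n$. The same reasoning applied to $g_n$ gives $\nabla y_n\in V_n$, and so $|\partial_jy_n|\le|P_ne_j|\,|\nabla y_n|$. Finally,
\[
(K+1)\sum_{j=1}^N|P_{j+K}e_j|^2\le\sum_{j=1}^N\sum_{n=j}^{j+K}|P_ne_j|^2\le\sum_{n=1}^{N+K}\operatorname{tr}P_n\le S(N+K).\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound for the second moment]\label{thm:lower2}
Every network with $S$ states and finite $\cL$ and $\cG_2$ satisfies
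\[
\sqrt{\frac{1+\rho^2}{1-\rho^2}\,\cL}+\sqrt{\frac{S\,\cG_2}{K+1}}\ \ge\ 1 .
\]
\end{theorem}

\begin{proof}
Let $\Sigma$ be the covariance of $u=(u_1,\dots,u_{N+K})$ and let $\xi=\Sigma^{-1}u$. Then $\E[u_j\xi_j]=1$ and $\E\xi_j^2=(\Sigma^{-1})_{jj}\le I:=(1+\rho^2)/(1-\rho^2)$. Gaussian integration by parts gives
\[
\E\,\partial_jy_{j+K}=\E[y_{j+K}\xi_j]\ge1-\sqrt{I\,\E(y_{j+K}-u_j)^2}.
\]
Let $L_N$ and $G_N$ be the averages that define $\cL$ and $\cG_2$. By Lemma~\ref{lem:width} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:finiteN}
1-\sqrt{IL_N}\ \le\ \frac1N\sum_{j=1}^N\E\,\partial_jy_{j+K}\ \le\ \sqrt{a_NG_N},\qquad a_N=\frac{S(N+K)}{N(K+1)}.
\end{equation}
Now let $N\to\infty$.
\end{proof}

For some models the gradient is controlled by the size of the output, and it drops out of the bound.

\begin{corollary}\label{cor:poly}
Let $\rho=0$. If every $y_n$ is a polynomial of degree at most $d$ in the inputs, then $\cL\ge1-dS/(K+1)$.
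\end{corollary}

\begin{proof}
The Hermite expansion gives $\E|\nabla y_n|^2\le d\,\E y_n^2$. Let $Y_N=\frac1N\sum_{j\le N}\E y_{j+K}^2$. Since $\E[y_{j+K}u_j]=\E\,\partial_jy_{j+K}$, Eq.~\eqref{eq:finiteN} yields $L_N\ge1-2\sqrt{da_NY_N}+Y_N\ge1-da_N$.
\end{proof}

For $d=1$ this is the white noise bound of \citet{francois2025}, here for real systems that may vary in time. For their complex recurrences, the same proof applies with complex subspaces $V_n$.

\subsection{Higher Moments}

Theorem~\ref{thm:lower2} allows the gradient to stay bounded as the loss tends to zero. For high moments this is impossible.

\begin{theorem}[Lower bound for higher moments]\label{thm:lowerp}
Let $1\le S\le K$, $m=\lceil S/2\rceil$ and $p>m$. There is $c=c(S,p,\rho)>0$ such that every network with $S$ states satisfies
\[
1+\cG_p\ \ge\ c\,\cL^{\,1-p/m},
\]
where the right side is infinite if $\cL=0$.
\end{theorem}

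\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:lower})]
Freeze all inputs except $S+1$ consecutive ones. These are all read before any of them is recalled, so they pass through one state in $\R^S$. There is an $m$-dimensional polyhedron in $\R^{S+1}$ on which every continuous map to $\R^S$ confuses two distant points. Thus every translate of it contains a point where the error is of order one. When $p>m$, an error of this size cannot be confined to a small part of the polyhedron without a large $p$-th moment of the gradient. We then average over translates.
\end{proof}

\section{Upper Bound}\label{sec:upper}

The construction passes each input through a fine staircase, which has slope $1/\theta$ on a fraction $\theta$ of the line and is flat elsewhere. The error is small and the mean squared slope is $1/\theta$. Only about $\theta(K+1)$ of the last $K+1$ inputs fall on a slope, and only these need a dimension of the state. This suggests $\theta\approx S/(K+1)$.

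Two difficulties remain. Sometimes too many inputs fall on a slope, and the network must deal with this continuously and without accumulating derivatives. Also, the set of configurations to be stored does not embed in $\R^S$. We resolve the first with an idealized recurrence and the second when we compress it.

\subsection{Parameterization of the Recurrence}

Fix an integer $0\le r\le K$, a number $\theta\in(0,1)$, a mesh $\eps>0$, and an odd multiple $M>0$ of $\eps$.

\paragraph{The grid.} The \emph{nodes} are the odd multiples of $\eps$ in $[-M,M]$. Write $v\in[-M,M]$ as $v=c+\eps t$ with $c\in2\eps\Z$ and $|t|\le1$. The \emph{weight} of $v$ is $-\log|t|\in[0,\infty]$. We call $v$ \emph{active} if its weight is positive, that is, if it is not a node. For $0<\tau\le1$, define the continuous staircase
\[
\sigma_\tau(c+\eps t)=c+\eps\sign(t)\min(1,|t|/\tau).
\]
It replaces a weight $w$ by $(w-\log(1/\tau))_+$. Let $Q=[-M,M]^{K+1}$, with coordinates indexed by $0,\dots,K$. Let $Z_s\subset Q$ be the set of points with at most $s$ active coordinates. This is the $s$-dimensional skeleton of a cubical grid.

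\paragraph{Insertion.} Let $F:\R\to[-M,M]$ be the triangle wave that is the identity on $[-M,M]$ and is symmetric about $M$ and about $-M$. It preserves the distance to $2\eps\Z$. Put
\[
A(z,u)=\big(\sigma_\theta(F(u)),z_0,\dots,z_{K-1}\big).
\]
This map sends $Z_r\times\R$ into $Z_{r+1}$.

\paragraph{Eviction.} For $z\in Q$, let $\delta(z)$ be the $(r+1)$-th largest weight of its coordinates, and let $\tau(z)=e^{-\delta(z)}$. The function $\tau$ is Lipschitz. Where $\tau(z)>0$, define $R(z)$ by applying $\sigma_{\tau(z)}$ to each coordinate. The map $R$ takes values in $Z_r$, fixes $Z_r$, and is locally Lipschitz with constant $O(1/\tau)$. On a face of dimension $r+1$, it is the radial projection from the center onto the boundary.

\medskip
The \emph{ideal recurrence} is
\begin{equation}\label{eq:ideal}
z^0=(\eps,\dots,\eps),\qquad z^n=R\big(A(z^{n-1},u_n)\big),\qquad y_n=z^n_K .
\end{equation}
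Each $z^n$ is defined and locally Lipschitz on an open set of inputs of full measure. A stored value never leaves its half cell, so
\begin{equation}\label{eq:error}
|y_{j+K}-F(u_j)|\le\eps\qquad(j\ge1).
\end{equation}

\subsection{Gradient of the Ideal Recurrence}

Let $w_j$ be the weight of $\sigma_\theta(F(u_j))$, and call $j$ an \emph{arrival} if $w_j>0$. Let $\delta_n=\delta(A(z^{n-1},u_n))$, and call $n$ an \emph{overflow} if $\delta_n>0$. Every overflow is an arrival. At an overflow, $r+1$ entries are active and the smallest of their weights is subtracted from all of them. The entry whose weight becomes zero is \emph{evicted}. Write
\[
W_j=\{j,\dots,j+K\},\qquad\Delta_j=\sum_{n\in W_j}\delta_n .
\]
Evictions couple the entries, so an input can influence outputs long after it has left the window. The next lemma shows that this influence is not amplified along the way.

\begin{lemma}\label{lem:path}
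Almost everywhere, $|\partial_iy_{j+K}|\le\theta^{-1}e^{\Delta_i}$ for all $i,j\ge1$. This derivative vanishes unless $i\le j+K$ and both $i$ and $j$ are arrivals. If $i\ne j$, it also vanishes unless $W_i$ and every $W_a$ with $i<a\le j$ contain an overflow.
\end{lemma}

\begin{proof}
Off a null set, the arrivals and evictions up to any fixed time are locally constant. We have
\[
y_{j+K}=c\pm\eps\exp\big(-(w_j-\Delta_j)_+\big),\qquad|\partial_iw_i|=\frac{e^{w_i}}{\eps\theta}\,1_{w_i>0},
\]
where the second formula is immediate from the definition of $\sigma_\theta$. If $j$ is not an arrival or is evicted, then $y_{j+K}$ is locally constant. Assume otherwise, so that $c$ and the sign are locally constant.

Let $\Theta_n=\delta_1+\dots+\delta_n$. If entry $i$ is evicted at step $n$, then $\Theta_n=\Theta_{i-1}+w_i$. By induction, each $\Theta_n$ is a sum of weights $w_i$ of distinct evicted entries. Hence $\partial\Delta_j/\partial w_i\in\{-1,0,1\}$, and it is zero unless $i$ is evicted. Since $j$ is not evicted, $|\partial_jy_{j+K}|=\theta^{-1}e^{\Delta_j}$. For $i\ne j$, the derivative is at most $\theta^{-1}e^{w_i}$ and vanishes unless $i$ is evicted. In that case $w_i\le\Delta_i$ and $W_i$ contains an overflow.

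Finally, suppose that $i<a\le j$ and that $W_a$ has no overflow. Then $z^{a+K}$ depends locally only on $u_a,\dots,u_{a+K}$, so $y_{j+K}$ does not depend locally on $u_i$.
\end{proof}

The displayed formulas also show that $|\nabla y_{j+K}|$ is a function of $w_1,\dots,w_{j+K}$ that does not involve $\eps$ or $M$. If the inputs were independent and uniform modulo $2\eps$, the weights would be independent, equal to $0$ with probability $1-\theta$ and standard exponential otherwise. Let $\E_0$ denote expectation under this law, and put
\[
B_p(r,\theta)=\sup_{j\ge1}\E_0|\nabla y_{j+K}|^p .
\]

\begin{lemma}\label{lem:moments}
Let $0\le r\le K$.
\begin{enumerate}
\item[(a)] If $0<p<r+1$, there is $\theta$ with $B_p(r,\theta)\le C_{r,p}(K+1)^{p-1}$.
\item[(b)] If $r$ exceeds an absolute constant and $\theta=(r-4\sqrt{r\log r})/(K+1)$, then $B_2(r,\theta)\le(1+Cr^{-2})/\theta$, with $C$ absolute.
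\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:moments})]
By memorylessness, the nonzero $\delta_n$ are independent exponentials of rate $r+1$. Thus $e^{\delta_n}$ has a finite $p$-th moment when $p<r+1$. In (a), windows with no arrival are frequent and cut the dependence on the past. In (b), overflows are so rare that the term $i=j$ dominates.
\end{proof}

\subsection{Compression to \texorpdfstring{$S$}{S} States}

The ideal recurrence has $K+1$ coordinates and is singular at the centers of the faces of dimension $r+1$. Both defects can be removed at an arbitrarily small cost.

\begin{proposition}\label{prop:realize}
Let $0\le r<S\le K$, $\theta\in(0,1)$ and $\rho\in[0,1)$. Suppose that $0<p<r+1$, and that either $p<S-r$ or $1<p=S-r$. For every $\eta>0$, there is a smooth time-invariant network with $S$ bounded states such that $\cL\le\eta$ and $\cG_p\le B_p(r,\theta)+\eta$.
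\end{proposition}

\begin{proof}[Proof sketch (full proof in Appendices~\ref{app:decode} and~\ref{app:realize})]
We store $\Phi z^n$, where $\Phi:\R^{K+1}\to\R^S$ is a generic linear map. Decoding is ambiguous on a subset of codimension $S-r$ of the faces of $Z_r$, and eviction is singular on a set of codimension $r+1$. Under the stated conditions, both sets can be cut off at a vanishing cost in $p$-th moment. We make these changes backward in time, so that each one is small compared with the Lipschitz constants of all later steps. A periodic reset makes the horizon finite.
\end{proof}

The two codimensions explain the critical moment, since $\max_r\min(r+1,S-r)=\lceil S/2\rceil$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The lower bounds follow from Theorem~\ref{thm:lower2}. Apply Proposition~\ref{prop:realize} with $p=2$ and $r=S-2\ge2$. The upper bound on $\cG_2^*$ follows from Lemma~\ref{lem:moments}(b) for large $S$, and from Lemma~\ref{lem:moments}(a) for the finitely many other values of $S$. Multiplying the output by $t\in[0,1]$ multiplies $\cG_2$ by $t^2$ and gives a loss of at most $(1-t+t\sqrt{\cL})^2$. Letting $t$ increase to $\min(1,\sqrt{G/\cG_2^*})$ gives the upper bound on $\cL^*(G)$.
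\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
The case $p>\lceil S/2\rceil$ follows from Theorem~\ref{thm:lowerp}. In the other cases, combine Proposition~\ref{prop:realize} with Lemma~\ref{lem:moments}(a). Take $r=\lceil S/2\rceil-1$ when $p<\lceil S/2\rceil$, and $r=S/2$ when $S\ge4$ is even and $p=S/2$.
\end{proof}

\subsection{Comparison with Linear Recurrences}

Let $\rho=0$, $S\to\infty$ and $S/K\to0$. A linear recurrence explains at most a fraction $S/(K+1)$ of the variance, whatever its gain. By Theorem~\ref{thm:sharp}, the best nonlinear network with $\cG_2\le1$, which is the value for the exact shift, explains a fraction $(2+o(1))\sqrt{S/K}$. With a budget $(1+o(1))K/S$, it explains a fraction arbitrarily close to one.

Correlation also plays a different role. It makes the task easier for linear filters \citep{francois2025}. For any fixed $\rho<1$, however, it leaves the leading term of $\cG_2^*$ and the critical moment unchanged.

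\section{Conclusion}

The ratio $S/(K+1)$ limits all recurrent networks, through the share of the squared gradient that they can place on lag $K$. For large $S$ and white noise, this constraint alone determines the trade-off between loss and mean squared gradient. For moments above $\lceil S/2\rceil$, topology makes vanishing loss infinitely expensive, even when only one state is missing.

Our networks show that the lower bounds cannot be improved in this generality, and they are not proposed as practical models. They use high precision and a clock, and we do not bound their derivatives with respect to the state. We have not determined $\cL^*(G)$ for $\rho>0$, nor the endpoint $p=\lceil S/2\rceil$ when $S$ is odd or $S=2$. In particular, $S=3$ is the only state size for which we do not know whether $\cG_2^*$ is finite.

\newpage
\appendix

\section{Classical results}\label{app:classical}

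We use two theorems from topology \citep[see][]{matousek2003}.
\begin{itemize}
\item \emph{Borsuk--Ulam.} A continuous map from the unit sphere of $\R^{S+1}$ to $\R^S$ takes the same value at two antipodal points.
\item \emph{Van Kampen--Flores.} A continuous map from the $m$-skeleton of the $(2m+2)$-dimensional simplex to $\R^{2m}$ takes the same value at two points that lie in disjoint faces.
\end{itemize}
We also use the following facts from analysis \citep[for the first two, see][]{evans1992}.
\begin{itemize}
\item A Lipschitz function on a subset of a Euclidean space has a Lipschitz extension to the whole space. Two locally Lipschitz functions have the same gradient almost everywhere on the set where they agree.
\item \emph{Morrey's inequality.} On an $m$-dimensional convex polytope $P$, if $p>m$, every Lipschitz map $h$ satisfies $\sup_P|h|\le C_{P,p}(\|h\|_{L^2(P)}+\|Dh\|_{L^p(P)})$.
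\item \emph{Mazur's lemma.} If $h_k\to h$ weakly in a Hilbert space, there are finite convex combinations of $\{h_l:l\ge k\}$ that converge to $h$ in norm as $k\to\infty$.
\end{itemize}

\section{Lower bound}\label{app:lower}

Throughout this section, $m=\lceil S/2\rceil$ and $p>m$.

\begin{lemma}\label{lem:polyhedron}
There are a finite union $X\subset\R^{S+1}$ of $m$-dimensional convex polytopes and a number $d_0>0$ such that every continuous $\varphi:X\to\R^S$ takes the same value at two points at distance at least $d_0$.
\end{lemma}

\begin{proof}
If $S=2m$, take $2m+3$ points in general position in $\R^{2m+1}$, and let $X$ be the union of the $m$-simplices that they span. Two such simplices with no common vertex have $2m+2$ affinely independent vertices, so they are disjoint. The van Kampen--Flores theorem gives the claim, with $d_0$ the least distance between two faces that have no common vertex.

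If $S=2m-1$, identify $\R^{S+1}$ with the hyperplane $H\subset\R^{2m+1}$ of vectors with sum zero, and let $\pi$ be the orthogonal projection onto $H$. Let $X$ be the union of the polytopes $\pi([0,2]^I)$ over all sets $I$ of $m$ coordinates. For a unit vector $v\in H$ with median coordinate $\med v$, put
\[
\alpha(v)=\pi\big((v-(\med v)\mathbf 1)_+\big).
\]
At most $m$ coordinates exceed the median, so $\alpha$ is a continuous map into $X$. The median is odd, so $\alpha(v)-\alpha(-v)=\pi(v-(\med v)\mathbf 1)=v$. The Borsuk--Ulam theorem applied to $\varphi\circ\alpha$ gives the claim with $d_0=1$.
\end{proof}

\begin{lemma}\label{lem:static}
There are a ball $U\subset\R^{S+1}$ and $c=c(S,p)>0$ with the following property. Let $\varphi:\R^{S+1}\to\R^S$ and $\psi:\R^S\to\R^{S+1}$ be locally Lipschitz, and let $E(v)=\psi(\varphi(v))-v$. Then
\[
h^{-m}\int_U|E|^2+h^{p-m}\int_U|DE|^p\ \ge\ c\qquad\text{for all }h\in(0,1].
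\]
\end{lemma}

\begin{proof}
Let $|a|\le1$. By Lemma~\ref{lem:polyhedron}, $\varphi$ agrees at two points of $X+a$ at distance at least $d_0$. At one of them, say $v_0$, we have $|E(v_0)|\ge d_0/2$. Apply Morrey's inequality to $v\mapsto E(v_0+h(v-v_0))$ on a polytope of $X+a$ that contains $v_0$. One of the two terms on its right side is bounded below by a constant. After a change of variables,
\[
h^{-m}\int_{X+a}|E|^2+h^{p-m}\int_{X+a}|D_{\rm tan}E|^p\ \ge\ c',
\]
where the integrals are $m$-dimensional and $D_{\rm tan}$ is the derivative along the polytopes. By Fubini's theorem, for almost every $a$ we have $|D_{\rm tan}E|\le|DE|$ almost everywhere on $X+a$. Integrate over $|a|\le1$, and take for $U$ a ball that contains all these translates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowerp}]
Fix $t\ge S+2$. Let $v=(u_{t-S},\dots,u_t)$ and condition on all other inputs. Since $K\ge S$, the outputs $y_{j+K}$ with $t-S\le j\le t$ occur at time $t$ or later. They are therefore of the form $\psi(\varphi(v))$ with $\varphi(v)=x_t$, and Lemma~\ref{lem:static} applies.

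The input is a Markov chain. Hence the conditional law of $v$ is a Gaussian with a fixed nondegenerate covariance, whose mean is a fixed linear function of $(u_{t-S-1},u_{t+1})$. With a probability that depends only on $S$ and $\rho$, these two inputs lie in $[-1,1]$. On that event the conditional density of $v$ is bounded below on $U$. Taking expectations gives
\[
c''\le\sum_{j=t-S}^t\Big(h^{-m}\,\E(y_{j+K}-u_j)^2+h^{p-m}\big(1+\E|\nabla y_{j+K}|^p\big)\Big).
\]
Averaging over $t$, we obtain $c_0=c_0(S,p,\rho)>0$ such that
\[
c_0\le h^{-m}\cL+h^{p-m}(1+\cG_p)\qquad\text{for all }h\in(0,1].
\]
If $0<\cL\le c_0/2$, choose $h^m=2\cL/c_0$. If $\cL=0$, let $h\to0$. If $\cL>c_0/2$, then $\cL^{1-p/m}$ is bounded, and the theorem holds for small $c$.
\end{proof}

\section{Upper bound}

\subsection{Moments of the ideal recurrence (Lemma~\ref{lem:moments})}\label{app:moments}

We work under $\E_0$. The \emph{pattern} consists of the set of arrivals and the identity of the entry evicted at each step. It determines the overflows.

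We claim that, given the pattern, the nonzero $\delta_n$ are independent exponentials of rate $r+1$. Condition on the arrivals. We show by induction that after each step, given the evictions and decrements so far, the active weights are independent standard exponentials. Dropping the oldest entry and inserting a new one preserve this property. At an overflow there are $r+1$ independent standard exponentials. Their minimum has rate $r+1$, its index is uniform, the $r$ excesses are standard exponentials, and all these variables are independent. This proves the induction step. It also shows that the later pattern is independent of the current decrement, which proves the claim.

Let $O_i$ be the number of overflows in $W_i$. For $p<r+1$ we conclude that
\begin{equation}\label{eq:beta}
\E_0\big[e^{p\Delta_i}\mid\text{pattern}\big]=\beta^{O_i},\qquad\beta=\frac{r+1}{r+1-p}.
\end{equation}
Note that $O_i$ is at most the number $N_i$ of arrivals in $W_i$.

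\paragraph{Proof of (a).} Put $\gamma=2\beta$ and $\theta=1/(2\gamma(K+1))$. Fix $j$. Let $k\ge1$ be the least integer such that $W_{j-k(K+1)}$ has no arrival, where indices below $1$ are never arrivals. Let $N$ be the number of arrivals in $[\,j-(k-1)(K+1),\,j+2K\,]$. By Lemma~\ref{lem:path}, at most $N$ indices $i$ contribute to $\nabla y_{j+K}$, and each has $O_i\le N$. By \eqref{eq:beta},
\[
\E_0\big[|\nabla y_{j+K}|^p\mid\text{pattern}\big]\le\theta^{-p}\,1_{w_j>0}\,N^{p+1}\beta^N\le C_p\,\theta^{-p}\,1_{w_j>0}\,\gamma^N .
\]
For any window $W_a$, we have $\E_0[\gamma^{N_a}1_{N_a\ge1}]\le(1+\theta\gamma)^{K+1}-1\le e^{1/2}-1<1$. The windows $W_{j-l(K+1)}$, $l\ge1$, are disjoint and precede $j$. Summing over the values of $k$ gives
\[
\E_0\big[1_{w_j>0}\,\gamma^N\big]\le\theta\gamma\,(1+\theta\gamma)^{2K}\sum_{k\ge1}(e^{1/2}-1)^{k-1}\le C\theta\gamma .
\]
Hence $B_p(r,\theta)\le C_{r,p}\,\theta^{1-p}$, which proves (a).

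\paragraph{Proof of (b).} Now $p=2$ and $\beta=(r+1)/(r-1)$. Let $\lambda=\theta(K+1)=r-4\sqrt{r\log r}$. Call a step $n$ \emph{crowded} if it is an arrival and there are at least $r$ arrivals in $[n-K,n-1]$. Every overflow is crowded. Let $\mathcal C_a$ be the event that $W_a$ contains a crowded step. It depends only on the arrivals in $[a-K,a+K]$.

Let $\Prob'$ and $\E'$ denote conditioning on $i$ and $j$ being arrivals, where possibly $i=j$. A binomial variable with mean at most $\lambda$ is at least $\lambda+t$ with probability at most $\exp(-t^2/(2(\lambda+t)))$. With $t=4\sqrt{r\log r}-2$ and $r$ large, a union bound gives
\[
\Prob'(\mathcal C_a)\le(\lambda+2)\,\Prob\big(\mathrm{Bin}(K,\theta)\ge r-2\big)\le r\cdot r^{-7}=r^{-6}.
\]
Moreover $\E'\beta^{2N_i}\le\beta^4\exp(\lambda(\beta^2-1))\le b^2$ for an absolute constant $b$.

We now combine Lemma~\ref{lem:path}, Eq.~\eqref{eq:beta} and the Cauchy--Schwarz inequality. For $i=j$,
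\[
\E_0(\partial_jy_{j+K})^2\le\theta^{-1}\,\E'\beta^{O_j}\le\theta^{-1}\big(1+\E'[\beta^{N_j}1_{\mathcal C_j}]\big)\le\theta^{-1}(1+br^{-3}).
\]
For $i\ne j$, the probability $\theta^2$ that both are arrivals cancels the factor $\theta^{-2}$. If $j<i\le j+K$, a nonzero derivative requires $\mathcal C_i$, so $\E_0(\partial_iy_{j+K})^2\le br^{-3}$. If $i<j$, put $k=1+\lfloor(j-i)/(2K+1)\rfloor$. A nonzero derivative requires the $k$ events $\mathcal C_{i+l(2K+1)}$, $0\le l<k$, which are independent under $\Prob'$. So $\E_0(\partial_iy_{j+K})^2\le br^{-3k}$. Summing over $i$,
\[
\E_0|\nabla y_{j+K}|^2\le\theta^{-1}(1+br^{-3})+5b(K+1)r^{-3}.
\]
Since $K+1\le r/\theta$, this proves (b). \qed

\subsection{Cutting off the singular sets}\label{app:decode}

Assume the hypotheses of Proposition~\ref{prop:realize}. In this subsection all parameters are fixed, and constants may depend on them.

Let $\nu_1$ be Lebesgue measure on $[-M,M]$ plus a unit mass at each node, and let $\nu=\nu_1^{\otimes(K+1)}$. On each open face of the grid, $\nu$ is the Lebesgue measure of the dimension of that face. For a function $h$ on $Z_s$, let $\nabla h(z)$ be its derivative along the open face that contains $z$, and put
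\[
[h]_s=\nu\big(Z_s\cap\{h\ne0\}\big)+\int_{Z_s}|\nabla h|^p\,d\nu .
\]
Then $[h+h']_s\le2^p([h]_s+[h']_s)$.

For small $\eta>0$, let $\chi_\eta(t)$ equal $0$ for $t\le\eta^2$, equal $1$ for $t\ge\eta$, and be affine in $\log t$ in between. Suppose that $d\ge0$ is Lipschitz on a face and that $\{d\le t\}$ has measure $O(t^q)$ there for $t\le1$. Splitting $[\eta^2,\eta]$ into dyadic intervals gives
\begin{equation}\label{eq:cutoff}
\int|\nabla(\chi_\eta\circ d)|^p\le\frac{C}{\log^p(1/\eta)}\sum_{k:\ \eta^2\le2^{-k}\le2\eta}2^{-k(q-p)}\ \xrightarrow[\eta\to0]{}\ 0
\quad\text{if }p<q\text{ or }1<p=q .
\end{equation}

\begin{lemma}[Eviction]\label{lem:evict}
There are Lipschitz maps $\tilde R:Q\to Q$ with $[\tilde R-R]_{r+1}$ arbitrarily small.
\end{lemma}

\begin{proof}
Take $\tilde R=\chi_\eta(\tau)R$, extended by zero where $\tau=0$. It equals $R$ on $Z_r$. On a face of dimension $r+1$, the set $\{\tau\le t\}$ has measure $O(t^{r+1})$, and
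\[
|\nabla(\tilde R-R)|\le C|\nabla(\chi_\eta\circ\tau)|+C\tau^{-1}1_{\tau\le\eta}.
\]
Since $p<r+1$, the function $\tau^{-p}$ is integrable, and \eqref{eq:cutoff} applies with $q=r+1$.
\end{proof}

\begin{lemma}[Decoding]\label{lem:decode}
There is a linear map $\Phi:\R^{K+1}\to\R^S$ for which there are Lipschitz maps $\Psi:\R^S\to Q$ with $[\Psi\circ\Phi-\mathrm{id}]_r$ arbitrarily small.
\end{lemma}

\begin{proof}
Consider the subspaces $\R a+\R^I$, where $a$ is a difference of two grid vertices, possibly zero, and $I$ is a set of coordinates. There are finitely many. Choose $\Phi$ to be injective on all those of dimension at most $S$, as a generic linear map is.

Call $h:Z_r\to\R$ \emph{decodable} if $[h-\psi\circ\Phi]_r$ can be made arbitrarily small with $\psi:\R^S\to\R$ Lipschitz. We show by downward induction on $s$ that every Lipschitz $h$ vanishing on $Z_{s-1}$ is decodable, where $Z_{-1}=\emptyset$. The case $s=r+1$ is trivial. Let $0\le s\le r$.

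Consider closed $s$-dimensional faces $P,P'$, with sets of free coordinates $I,I'$. There are two cases.
\begin{enumerate}
\item[(i)] If $|I\cup I'|<S$, then $P-P'$ lies in a subspace on which $\Phi$ is injective. Hence $|z-z'|\le C|\Phi z-\Phi z'|$ for $z\in P$ and $z'\in P'$. This includes the case $P=P'$.
\item[(ii)] If $|I\cup I'|\ge S$, then $\Phi(\R^I)+\Phi(\R^{I'})=\R^S$. Hence the compact set $D_{P,P'}=\{z\in P:\Phi z\in\Phi(P')\}$ lies in an affine space of dimension $s-(S-s)\le s-(S-r)$.
\end{enumerate}
Let $D$ be the union of the sets $D_{P,P'}$ over ordered pairs of type (ii). Put $h_\eta=h\cdot\chi_\eta(\dist(\cdot,D))$, with $h_\eta=h$ if $D$ is empty. Both $h$ and $h_\eta$ vanish on faces of dimension below $s$. On every other face, the $t$-neighborhood of $D$ has measure $O(t^{S-r})$. So $[h-h_\eta]_r\to0$, by \eqref{eq:cutoff} with $q=S-r$.

Fix $\eta$. We claim that
\[
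|h_\eta(z)-h_\eta(z')|\le C_\eta|\Phi z-\Phi z'|\qquad(z,z'\in Z_s).
\]
Let $z\in P$ and $z'\in P'$. In case (i), the claim holds because $h_\eta$ is Lipschitz. In case (ii), we may assume by symmetry that $h_\eta(z)\ne0$. Then $z$ lies in the compact set $\{z\in P:\dist(z,D)\ge\eta^2\}$, whose image is disjoint from $\Phi(P')$. Thus $|\Phi z-\Phi z'|$ is bounded below, and the claim holds because $h_\eta$ is bounded.

By the claim, there is a Lipschitz $\psi$ on $\R^S$ with $\psi\circ\Phi=h_\eta$ on $Z_s$. The function $h_\eta-\psi\circ\Phi$ vanishes on $Z_s$, so it is decodable by induction. Therefore $h_\eta$ is decodable, and so is $h$.

Apply the case $s=0$ to each coordinate function, and clip the resulting $\psi$ to $[-M,M]$. Clipping creates no new disagreement with the coordinate function and does not increase the gradient of $\psi\circ\Phi$. So it increases the error $[\,\cdot\,]_r$ by at most a constant factor.
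\end{proof}

The next lemma transfers these estimates from $\nu$ to the law of the recurrence. Here $D\zeta$ is the Jacobian with respect to the inputs.

\begin{lemma}\label{lem:dominate}
Let $\zeta$ be $z^n$ or $A(z^{n-1},u_n)$ in the ideal recurrence with Gaussian inputs. There is $C_n$ such that, for every Borel set $U\subset Q$,
\[
\E\big[(1+|D\zeta|^p)\,1_{\zeta\in U}\big]\le C_n\,\nu(U).
\]
\end{lemma}

\begin{proof}
The bound holds for the vertex $z^0$. Assume it for $z^{n-1}$, and let $\zeta=A(z^{n-1},u_n)$. Then $|D\zeta|\le|Dz^{n-1}|+1/\theta$. Given the past, $F(u_n)$ has a uniformly bounded density, so the conditional law of $\sigma_\theta(F(u_n))$ is at most $C\nu_1$. Since $\nu$ is a product of finite measures, the bound follows for $\zeta$.

Now consider $z^n=R(\zeta)$, for which $|Dz^n|\le C\tau(\zeta)^{-1}|D\zeta|$. On $Z_r$ we have $\tau=1$ and $R=\mathrm{id}$. On an open face $P$ of dimension $r+1$ with center $c$, write points as $c+\tau(\xi-c)$ with $\xi\in\partial P$. Then $R$ maps such a point to $\xi$, and $d\nu=\eps\,\tau^r\,d\tau\,d\xi$. The contribution of $P$ is therefore at most $C\nu(U\cap\partial P)\int_0^1\tau^{r-p}\,d\tau$, and the integral is finite because $p<r+1$.
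\end{proof}

\subsection{Proof of Proposition~\ref{prop:realize}}\label{app:realize}

We may assume that $B_p(r,\theta)$ is finite.

\paragraph{Step 1: a finite horizon.} Run the ideal recurrence for $T$ steps. For $n\le K$ the output is the constant $\eps$. By \eqref{eq:error}, the average of $\E(y_n-u_{n-K})^2$ over $1\le n\le T$ is at most
\[
\frac KT(1+\eps^2)+\Big(\eps+\sqrt{\E(F(u_1)-u_1)^2}\Big)^2 .
\]
The weight $w_n$ is a function of $u_n$ modulo $2\eps$. Given the past, $u_n$ has a Gaussian density $\phi$ of variance $1-\rho^2$. By unimodality, $2\eps\sum_{k\in\Z}\phi(v+2\eps k)\le1+2\eps\max\phi$ for all $v$. So the law of $(w_1,\dots,w_T)$ is at most $(1+C_\rho\eps)^T$ times its law under $\E_0$, and
\[
\E|\nabla y_n|^p\le(1+C_\rho\eps)^T\,B_p(r,\theta)\qquad(n\le T).
\]
Choose $M$ and $T$ large, and then $\eps=M/(2k+1)$ small. We obtain an average loss at most $\eta/2$ and gradient moments at most $B_p(r,\theta)+\eta/2$. These parameters now stay fixed.

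\paragraph{Step 2: Lipschitz maps and $S$ states.} Write step $n$ as $z\mapsto J_n(R_n(A(z,u_n)))$, where initially $R_n=R$ and $J_n=\mathrm{id}$. We replace these maps one at a time, in the order $J_T,R_T,J_{T-1},\dots,J_1,R_1$. Each $R_n$ is replaced by a map $\tilde R_n$ from Lemma~\ref{lem:evict}, and each $J_n$ by a map $\Psi_n\circ\Phi$ from Lemma~\ref{lem:decode}.

Consider one replacement, of $H$ by $\tilde H$, at step $n$. Put $h=\tilde H-H$, and write $[h]$ for $[h]_{r+1}$ or $[h]_r$, as appropriate. All earlier maps are still ideal. So the argument $\zeta$ of $H$ satisfies Lemma~\ref{lem:dominate}, and $H(\zeta)=z^n$. All later maps are already fixed and Lipschitz on $Q$. So each affected output changes from $y=\Lambda(z^n,u)$ to $\tilde y=\Lambda(z^n+h(\zeta),u)$, where $\Lambda$ is bounded and Lipschitz and does not depend on $\tilde H$.

Let $\mathcal A$ be the event $h(\zeta)\ne0$. By Lemma~\ref{lem:dominate}, $\Prob(\mathcal A)\le C[h]$. Outside $\mathcal A$ the two outputs agree, and so do their gradients almost everywhere. We also have
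\[
|D(h\circ\zeta)|\le|\nabla h(\zeta)|\,|D\zeta|\qquad\text{almost surely}.
\]
Indeed, on the set where $\zeta$ lies in a given open face, $\zeta$ agrees with its projection onto the affine hull of that face. By Lemma~\ref{lem:dominate}, it almost surely avoids the points where the restriction of $h$ to the face is not differentiable. So the chain rule applies within the face. Using Lemma~\ref{lem:dominate} once more,
\[
\E|\nabla\tilde y|^p\le\E|\nabla y|^p+C\,\E\big[(1+|Dz^n|^p)1_{\mathcal A}\big]+C[h].
\]
The last two terms tend to zero with $[h]$, because $|Dz^n|^p$ is integrable. The change in the loss also tends to zero, because the outputs are bounded and differ only on $\mathcal A$.

We can therefore make all $2T$ replacements with a total increase below $\eta/4$ in the loss and in each gradient moment. The result is the network
\[
x_n=\Phi\,\tilde R_n\big(A(\Psi_{n-1}(x_{n-1}),u_n)\big),\qquad y_n=\big(\Psi_n(x_n)\big)_K,\qquad1\le n\le T,
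\]
with $\Psi_0\equiv z^0$. It has $S$ states, and its maps $f_n,g_n$ are bounded and Lipschitz.

\paragraph{Step 3: smooth maps.} Replace the maps in the order $g_T,f_T,\dots,g_1,f_1$. Let $H$ be the current map and $\zeta$ its argument, which is a Lipschitz function of $(u_1,\dots,u_T)$. Mollifications $H_k$ of $H$ converge to it uniformly, with the same bound and the same Lipschitz constant. Hence $D(H_k\circ\zeta)\to D(H\circ\zeta)$ weakly in $L^2$ of the Gaussian law. By Mazur's lemma, we may pass to convex combinations for which this convergence is strong. The later maps are already smooth with bounded derivatives. So the outputs converge uniformly, and their gradients converge in probability while staying bounded. All maps can thus be made smooth with a further total increase below $\eta/4$.

\paragraph{Step 4: time invariance.} Since $x_0$ is fixed, we may take $f_1$ to ignore its state argument. Let $\omega$ be a smooth compactly supported function on $\R^S$ that equals $1$ on a ball containing the ranges of all $f_t$. Choose $o_1,\dots,o_T\in\R^S$ so far apart that the functions $\omega(\cdot-o_t)$ have disjoint supports. With indices taken modulo $T$, define
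\[
f(x,u)=\sum_{t=1}^T\omega(x-o_t)\big(o_{t+1}+f_{t+1}(x-o_t,u)\big),\qquad
g(x)=\sum_{t=1}^T\omega(x-o_t)\,g_t(x-o_t).
\]
Started at $o_T$, this smooth time-invariant network runs the $T$-step network afresh on each block of $T$ inputs. By stationarity, every block has the same expected loss and gradient moments. Hence $\cL\le\eta$ and $\cG_p\le B_p(r,\theta)+\eta$. \qed

\end{document}
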